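\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}
\newcommand{\post}[1]{\textup{\textsc{#1}}}

\title{The Capacity of Asynchronous Byzantine Broadcast\\ in Point-to-Point Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine broadcast lets a source distribute a value so that all fault-free nodes agree on it. We study its throughput in \emph{asynchronous} networks with link capacities. The network may be any directed graph with $n\ge 3f+1$ nodes and connectivity at least $2f+1$, where $f\ge1$ bounds the number of faulty nodes. Throughput is the input length divided by the worst-case time that the busiest link spends transmitting, message headers included. Capacity is the best throughput in the limit of long inputs.

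We prove that the capacity of deterministic error-free broadcast is exactly $\min(\gamma^*,U^*)$. Here $\gamma^*$ is the directed cut value in the synchronous bound of Liang and Vaidya, and $U^*$ is the smallest undirected cut that remains after $2f$ nodes are deleted. For randomized algorithms with a small probability of error, the capacity is exactly $\gamma^*$.

The optimal error-free algorithm uses a nonlinear code and needs very long inputs. With linear codes, the same algorithm approaches at least half of the capacity, with input length and computation polynomial in $n$ and the total link capacity.
\end{abstract}

\section{Introduction}

A replicated service can process requests only as fast as its replicas can obtain identical copies of them. Liang and Vaidya \cite{LV} asked how fast this can be done when some nodes are Byzantine and the links have unequal capacities. Their algorithm NAB reaches at least a third of the best possible throughput in synchronous networks.

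Replicated services are usually required to stay correct without any bound on message delays, and NAB depends on such a bound throughout. It waits for every link, reads silence as a default value, and blames any discrepancy on an endpoint of some link. In an asynchronous network silence proves nothing. An algorithm that waits for a link may wait forever, and one that reroutes around it may spend its capacity twice. Deterministic consensus on a new route is also impossible \cite{FLP}. This paper determines exactly what throughput can be achieved without synchrony.

\paragraph{Prior Work:}
In the synchronous model, Liang and Vaidya found the capacity of four-node networks \cite{LV4}. For general networks they proved the upper bound $\min(\gamma^*,U^{(f)})$, in the notation defined below, and showed that NAB attains a third of it \cite{LV}.

Asynchronous Byzantine broadcast, also called reliable broadcast, is due to Bracha \cite{Bracha}. It extends to incomplete networks through disjoint paths \cite{Dolev,Bonomi}. Work on long inputs has concentrated on the total number of bits sent in a complete network. For long $L$-bit inputs, $O(nL)$ bits suffice with hash functions \cite{CT} and also without them \cite{Alh}. With hash functions the leading term has been lowered to $2nL$ \cite{Locher} and then to $\frac32nL$ \cite{Mini}. We know of no earlier asynchronous algorithm that guarantees even a constant fraction of capacity for arbitrary link capacities. The sources of our coding techniques are credited where they are used.

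\paragraph{Main contributions:}
The following results hold for every network in the model below.
\begin{enumerate}
\item The capacity of deterministic error-free asynchronous broadcast is $\min(\gamma^*,U^*)$ (Theorem~\ref{t:cap}). We call the algorithm that approaches it ANAB, for asynchronous network-aware broadcast.
\item With linear codes, ANAB achieves $(1-\epsilon)\min(\gamma^*,U^*/2)$, with input length and computation polynomial in $n$, the total link capacity and $1/\epsilon$ (Theorem~\ref{t:poly}). As in NAB, the rate and suitable coding coefficients are part of the specification.
\item For randomized algorithms with any fixed error probability $\delta\in(0,1/4]$, the capacity is $\gamma^*$ (Theorem~\ref{t:rand}).
\end{enumerate}

The nodes are $1,\dots,n$. Node 1 is the source and holds an $L$-bit input. An algorithm must satisfy three conditions.
\begin{itemize}
\item \textbf{Validity:} If the source is fault-free, every fault-free node eventually outputs its input.
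\item \textbf{Agreement:} No two fault-free nodes output different values.
\item \textbf{Totality:} If one fault-free node outputs, then eventually all of them do.
\end{itemize}

\paragraph{Failure Model:}
An adversary controls at most $f$ nodes, where $1\le f<n/3$. It has unlimited computing power and sees the whole state of the system. Algorithms are deterministic unless stated otherwise. If the nodes toss coins, the adversary sees each coin as soon as it is tossed.

\paragraph{Network Model:}
The network is a simple directed graph $G=(V,E)$, known to all nodes. It has $2f+1$ internally disjoint paths from every node to every other node. Link $e$ has a positive integer capacity $z_e$. We write $Z=\sum_e z_e$, and $z(A,B)$ for the total capacity of the links from $A$ to $B$. Nodes have no clocks. They act at start-up and when a message arrives, and they know on which link it arrived. The adversary chooses a finite delay for every message.

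\subsection*{Throughput and Capacity of Asynchronous Broadcast}

A message is charged for its contents and for a header of $\lceil\log_2L\rceil$ bits.\footnote{Without a charge per message, the choice of the link that carries the next bit would be a free side channel.} Let $t(G,L,\mathcal A)$ be the least $t$ such that, in every execution of algorithm $\mathcal A$, at most $z_et$ bits are charged on each link $e$ leaving a fault-free node. The \emph{throughput} of $\mathcal A$ is $L/t(G,L,\mathcal A)$, and the \emph{capacity} is
\[
C(G)=\sup_{\mathcal A}\ \limsup_{L\to\infty}\ \frac{L}{t(G,L,\mathcal A)}.
\]
Define $C_\delta(G)$ in the same way for randomized algorithms that satisfy the three conditions with probability at least $1-\delta$, for every input and adversary. The bound on the charges must still hold in every execution.

Two cut values determine these capacities. Call a pair $(F,S)$ of disjoint node sets \emph{relevant} if
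\[
|F|\le f,\qquad S\ne\emptyset,\qquad 1\notin S,\qquad\text{and}\qquad \big(1\notin F\ \text{ or }\ |S|\le f\big).
\]
Define
\[
\gamma^*=\min_{(F,S)\text{ relevant}}z(V-F-S,\,S),\qquad
U^{(m)}=\min_{A,B}\big(z(A,B)+z(B,A)\big),\qquad U^*=U^{(2f)},
\]
where $A,B$ range over disjoint nonempty sets with $|A\cup B|\ge n-m$. By the connectivity assumption, $\gamma^*$ and $U^*$ are positive integers. Appendix~\ref{a:gamma} checks that $\gamma^*$ is the parameter of that name in \cite{LV}. Their $2\rho^*$ is $U^{(f)}$.

For example, take the complete network with $n=4$ and $f=1$. Give capacity 1 to the two links between nodes 3 and 4, and capacity $M\ge2$ to the others. Then $\gamma^*,U^{(1)}\ge M$ and $U^*=2$. NAB achieves at least $M/3$ with synchrony, and $C_\delta\ge M$, but $C=2$. Error-free broadcast can therefore lose an unbounded factor when synchrony is dropped.

In a complete network with unit capacities, $\gamma^*=n-f-1\le 2(n-2f-1)=U^*$. For $n=3f+1$, ANAB thus sends $(\frac32+\epsilon)nL$ bits in total on long inputs. This matches the leading term of \cite{Mini} without cryptography.

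\section{Algorithm Overview}\label{s:alg}

In ANAB every link carries a fixed amount of data, whatever the schedule. That data serves both to deliver the input and to compare the copies received. No node ever waits for one particular link, and no data is rerouted.

The parameters are positive integers $d\le\gamma^*$ (the target rate), $T\ge2$, $Q$ and $b$. Put
\[
\FF=GF(2^b),\qquad \Lambda=nT,\qquad k=d(\Lambda-n).
\]
A \emph{symbol} is an element of $\FF$, and a \emph{block} is an element of $\FF^k$. A \emph{value} is a sequence $x=(x^1,\dots,x^T)$ of blocks, and we set $x^0=x^{T+1}=0$. We regard a link of capacity $z$ as $z$ parallel \emph{unit links}.

The input is divided into $Q$ values, which are broadcast in $Q$ \emph{instances}. Each node runs the instances in order and at its own pace. After ending the last one, it outputs the $Q$ values it has learned. The description below refers to one instance.

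\paragraph{Posts.}
A control message is sent along $2f+1$ disjoint paths and is received once $f+1$ identical copies arrive \cite{Dolev}. On these channels we run Bracha's algorithm \cite{Bracha}, which satisfies validity, agreement and totality using three kinds of messages. Each run has a name and a prescribed input length. A fault-free node sends or relays at most one message for each name, kind, pair of endpoints and path. A run with an $\ell$-bit input therefore costs $n^{O(1)}(\ell+\log L)$ bits per link, whatever the faulty nodes do.

A \emph{post} is a short announcement broadcast in this way. It is named by its author and a sequence number, and sequence numbers above the largest that a fault-free author could need are ignored. A node \emph{accepts} a post once the post is delivered, the author's earlier posts are accepted, and the post is \emph{admissible}.

To be admissible, a post must not be a repetition and must respect the following order. The \post{use} and \post{done} posts of an instance come first, round by round. They are followed by any \post{clean} and \post{alarm} posts and, for the source, at most one \post{decide}. Then comes \post{end}, and then the next instance. The \post{ok} posts may appear anywhere. Some posts have further conditions, stated below. Each such condition remains true when more posts are accepted or more broadcasts are delivered.

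A fault-free node makes a post only when the post's conditions hold at that node. Induction on the order of acceptance gives two facts. Every post of a fault-free node is eventually accepted. A post accepted by one fault-free node is eventually accepted by all of them.

\subsection*{Phase 1: Unreliable Broadcast}

There are $T+1$ \emph{stages} of $\Lambda$ \emph{rounds} each. Round $c$ of stage $\tau$ is written $r=(\tau,c)$. On entering a round, a node sends one symbol on each outgoing unit link. The source then posts $\post{done}(r)$ and moves on. A node $j\ne1$ does the following.
\begin{itemize}
\item (Step 1.1) When the round-$r$ symbols on an \emph{open} link $(i,j)$ have arrived, $j$ posts $\post{use}(i,r)$ and is said to \emph{use} them. This post is admissible only after $i$'s \post{done} for the previous round of the instance, if there is one, is accepted. Open links are defined in Phase 3.
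\item (Step 1.2) Node $j$ looks at the links named in all accepted \post{use} posts for round $r$, by any authors. When these links support a flow of value $d$ from 1 to $j$, it posts $\post{done}(r)$ and moves on.
\end{itemize}
The source may not post \post{use}. Let $E_r$ be the set of links whose \post{use} post for round $r$ is ever accepted.

Each unit link $e$ has a coding vector $g_{e,r}\in\FF^k$. If $e$ leaves the source, $g_{e,(\tau,c)}$ is a fixed vector depending only on $e$ and $c$. If $e$ leaves $i\ne1$, then for fixed coefficients $\kappa$,
\begin{equation}\label{e:g}
g_{e,(\tau,c)}=\sum_{c'<c}\ \sum_{e'}\kappa_{e,c,e',c'}\;g_{e',(\tau,c')},
\end{equation}
where $e'$ ranges over the unit links entering $i$ in $E_{(\tau,c')}$. By the condition in Step 1.1, a node that has accepted $i$'s \post{done} for the previous round has accepted every post on which $g_{e,r}$ depends. It can therefore compute this vector.

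\begin{lemma}\label{l:deliver}
Let $b$ exceed a suitable polynomial in $n,Z,T$, and choose the source vectors and the coefficients $\kappa$ uniformly at random. With probability at least $1-2^{-n-1}$, the following holds for all possible sets $E_r$ and all $j\ne1$. If $E_r$ supports a flow of value $d$ from 1 to $j$ in every round $r$ of a stage, then the vectors $g_{e,r}$ of that stage, with $e$ entering $j$ in $E_r$, span $\FF^k$.
\end{lemma}

Appendix~\ref{a:deliver} gives the proof. We fix coefficients with this property. We also fix a \emph{check code}, which consists of a function $h_e:\FF^k\to\FF^\Lambda$ for every unit link $e$. For a value $x$ and $r=(\tau,c)$, define
\begin{equation}\label{e:Y}
Y_{e,r}(x)=\langle g_{e,r},x^\tau\rangle+h_e(x^{\tau-1})_c .
\end{equation}
A symbol on $e$ in round $r$ \emph{fits} $x$ if it equals $Y_{e,r}(x)$. Thus the check on one block is added to the symbols that deliver the next block. This is a form of block Markov coding with backward decoding \cite{WM}.

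Each node $j$ obtains a \emph{candidate} value $x_j$. The source's candidate $x_1$ is the value it is broadcasting, and it sends $Y_{e,r}(x_1)$. A node $j\ne1$ enters stage $\tau$ knowing $x_j^{\tau-1}$. From a symbol that it uses on $e'$ in round $(\tau,c')$, it subtracts $h_{e'}(x_j^{\tau-1})_{c'}$. To send on $e$ in round $(\tau,c)$, it combines these differences with the coefficients in \eqref{e:g} and adds $h_e(x_j^{\tau-1})_c$. At the end of stage $\tau\le T$, it picks $k$ used symbols with independent coding vectors. It takes $x_j^\tau$ to be the block whose inner products with these vectors are the corresponding differences.

\begin{lemma}\label{l:fit}
Let $j\ne1$ be fault-free and let $x$ be any value. If all symbols that $j$ uses before round $r$ fit $x$, then so do the symbols it sends in round $r$. If $j$ finishes Phase 1 and all symbols it has used fit $x$, then $x_j=x$.
\end{lemma}
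\begin{proof}
Use induction on the stage. If $x_j^{\tau-1}=x^{\tau-1}$, the differences computed from fitting symbols are $\langle g_{e',r'},x^\tau\rangle$. By \eqref{e:g}, the symbols sent fit $x$. The block decoded is $x^\tau$.
\end{proof}

\subsection*{Phase 2: Failure Detection}

After Phase 1, each node $j$, including the source, does the following.
\begin{itemize}
\item (Step 2.1) It posts \post{clean} if all symbols it has used fit $x_j$, and \post{alarm} otherwise.
\item (Step 2.2) It \emph{examines} an open link $(i,j)$ once all symbols of the instance have arrived on it and $i$'s last \post{done} is accepted. If they all fit $x_j$, it posts $\post{ok}(i)$. Otherwise it posts \post{alarm}, unless it has already posted \post{alarm} or \post{end} in this instance.
\end{itemize}
Link $(i,j)$ is \emph{confirmed} when $i$'s \post{clean} and $j$'s $\post{ok}(i)$ are accepted. From the confirmed links, Section~\ref{s:cert} defines \emph{certified} sets of nodes. A certified set has at least $n-f$ members, all of whom have posted \post{clean}, and its fault-free members have the same candidate.

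\subsection*{Phase 3: Decision and Dispute Control}

This phase runs alongside Step 2.2.
\begin{itemize}
\item (Step 3.1) A node that has accepted an \post{alarm} and finished Phase 1 sends its whole candidate by Bracha's algorithm. We call this a \emph{long broadcast}. A node takes part in the long broadcasts of an instance, even as a relay, only once it has accepted an \post{alarm} of that instance. Until then it buffers their messages.
\item (Step 3.2) The source makes one of the following posts as soon as one is admissible.
\begin{itemize}
\item $\post{decide}(P)$ is admissible if $P$ is certified and $1\in P$.
\item $\post{decide}(*)$ is admissible if an \post{alarm} and the last \post{done} posts of $n-f$ nodes are accepted, and the source's long broadcast is delivered.
\end{itemize}
\item (Step 3.3) After accepting $\post{decide}(*)$, node $j$ \emph{learns} the value in the source's long broadcast. After accepting $\post{decide}(P)$, it waits for the first of two events. If $j$ belongs to some certified set, it learns $x_j$. If the long broadcasts of $f+1$ members of $P$ deliver the same value, it learns that value.
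\item (Step 3.4) Having performed Step 2.1 and learned $x$, node $j$ posts \post{end} and starts the next instance. If some symbol that it has used or examined does not fit $x$, it takes one from the earliest such round, say on link $(i,j)$ in round $r$. It includes the \emph{accusation} $(i,r)$ in its \post{end}.
\end{itemize}
A node continues to perform Steps 2.2 and 3.1 for instances that it has ended.

An accusation $(i,r)$ is \emph{excused} once $i$'s \post{end} for the same instance is accepted and contains an accusation with a round earlier than $r$. Link $(i,j)$ is \emph{open} in an instance once $j$'s \post{end} posts for all earlier instances are accepted and all their accusations against $i$ are excused. An \post{end} by $j$ has two admissibility conditions:
\begin{itemize}
\item If $j$ posted \post{alarm} in the instance, the \post{end} must contain an accusation.
\item If it contains an accusation $(i,r)$, then $(i,j)$ must be an open link in that instance.
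\end{itemize}
This mechanism adapts dispute control \cite{BH,LV} and is related to shunning \cite{ADH}. Fault-free nodes may accuse each other, but this suspends their link only temporarily.

\section{Equality Check with Missing Links}

\subsection{Check Codes}

The check code is fixed before anyone knows which nodes are faulty or which links will be slow. It must therefore work on many graphs at once.

A \emph{test graph} is a loopless undirected multigraph on at most $n$ vertices whose edges are labelled by distinct unit links. The labelling is arbitrary. A check code is \emph{sound} on a test graph if every assignment of blocks $y_v$ to its vertices, with $h_e(y_u)=h_e(y_v)$ on every edge $e=uv$, is constant.

\begin{theorem}\label{t:code}
\textup{(a)} For all sufficiently large $b$, there is one check code that is sound on every $d$-edge-connected test graph.

\textup{(b)} Let $b$ exceed a suitable polynomial in $n,Z,T$. With probability at least $1-2^{-n-1}$, uniformly random linear maps $h_e$ are sound on every test graph that has $d$ edge-disjoint spanning trees.
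\end{theorem}

The proof is in Appendix~\ref{a:code}. Part (b) is the tree-packing argument of \cite{LV}. Part (a) builds on constructions for a single graph. Alon, Efremenko and Sudakov \cite{AES} met the cut bound for equality testing on several classes of graphs. Vrana and Christandl \cite{VC} used orthogonal representations to meet the edge-connectivity bound, on any one graph, in a closely related problem about tensors. We use their sum-of-squares argument, with inner products as checksums as in polytope codes \cite{KTT,FKW}. To serve all graphs with one code, we replace the real coefficients by indeterminates.

Soundness is preserved when the checks are added to the data as in \eqref{e:Y}.

\begin{lemma}\label{l:chain}
Let the check code be sound on $H$. Suppose values $x_v$ satisfy $Y_{e,r}(x_u)=Y_{e,r}(x_v)$ for every edge $e=uv$ of $H$ and every round $r$. Then they are all equal.
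\end{lemma}
\begin{proof}
The blocks $x_v^{T+1}$ are all zero. If the blocks $x_v^\tau$ are all equal, the first terms of \eqref{e:Y} cancel throughout stage $\tau$. Hence $h_e(x_u^{\tau-1})=h_e(x_v^{\tau-1})$ on every edge, and the blocks $x_v^{\tau-1}$ are all equal. The lemma follows by downward induction.
\end{proof}

We impose the following requirement on the check code.
\begin{itemize}
\item[(EC)] It is sound on every $U^*$-edge-connected test graph, and on every test graph with $d$ edge-disjoint spanning trees.
\end{itemize}

\subsection{Certified Sets}\label{s:cert}

It would be safe to wait for $n-f$ nodes with all links among them confirmed. Finding such a set, however, is a vertex cover problem. We show that its linear relaxation is just as safe, because the links across any one cut form a bipartite graph. Matchings serve a similar purpose in \cite{BCG}.

For $P\subseteq V$, a \emph{$P$-cover} is a function $w:V\to[0,1]$ such that
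\[
\sum_{v\in V} w(v)\le f,\qquad w=1\text{ outside }P,\qquad w(i)+w(j)\ge1\text{ for every unconfirmed link }(i,j).
\]
Two nodes, possibly equal, are \emph{tied in $P$} if some $P$-cover vanishes on both. Let $P$ be a nonempty set of nodes whose \post{clean} posts are accepted. It is \emph{certified} if each member is tied in $P$ to at least $n-f$ members.

A certified set stays certified as more posts are accepted. A $P$-cover is also a $P'$-cover for every $P'\supseteq P$, so a union of certified sets is certified. The largest certified set can be found by starting from all clean nodes and repeatedly deleting a node that is tied to too few others. This takes $O(n^3)$ linear programs.

\begin{lemma}\label{l:cut}
Let $P$ be certified and let $F$ be the set of faulty nodes. The confirmed unit links with both ends in $P-F$ form a $U^*$-edge-connected undirected multigraph on $P-F$.
\end{lemma}
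\begin{proof}
Partition $P-F$ into nonempty sets $A,B$, and pick a node in each. At least $n-2f>f$ members of $P$ are tied to both picked nodes, so one such member lies in $A\cup B$. Whichever side it is on, we obtain tied nodes $i\in A$ and $j\in B$. Let $w$ be a $P$-cover with $w(i)=w(j)=0$.

For $\theta$ uniform in $(0,1)$, put
\[
K=\{u\in A:w(u)\ge\theta\}\ \cup\ \{v\in B:w(v)\ge1-\theta\}.
\]
This set contains an endpoint of every unconfirmed link between $A$ and $B$, and it contains neither $i$ nor $j$. Its expected size is $\sum_{v\in A\cup B}w(v)\le f-|V-P|$. Fix $\theta$ with $|K|\le f-|V-P|$. Then $A-K$ and $B-K$ are nonempty and together have at least $|P|-f-|K|\ge n-2f$ nodes. All links between them are confirmed, and their total capacity is at least $U^*$.
\end{proof}

\begin{lemma}\label{l:same}
Under \textup{(EC)}, the fault-free members of a certified set have the same candidate.
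\end{lemma}
\begin{proof}
Consider a confirmed link $(i,j)$ between fault-free nodes. Its symbols fit $x_j$ by Step 2.2. They fit $x_i$ by Step 2.1 and Lemma~\ref{l:fit}, or by definition if $i=1$. Apply Lemmas~\ref{l:cut} and~\ref{l:chain}.
\end{proof}

\section{Correctness of ANAB}

Throughout this section $F$ is the set of faulty nodes and (EC) holds. Suppose a \post{decide} post is accepted in an instance. For $\post{decide}(*)$, let the \emph{decided value} be the value in the source's long broadcast. For $\post{decide}(P)$, let it be the common candidate of the nodes in $P-F$.

\begin{lemma}\label{l:safe}
A fault-free node can learn only the decided value. If the source is fault-free, the decided value is $x_1$.
\end{lemma}
\begin{proof}
Both claims are immediate for $\post{decide}(*)$. Consider $\post{decide}(P)$. If a fault-free node $j$ lies in a certified set $P'$, apply Lemma~\ref{l:same} to $P\cup P'$. A value sent by $f+1$ members of $P$ is the candidate of a fault-free member. The second claim holds because $1\in P$.
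\end{proof}

Consequently, a fault-free node $j$ that has posted \post{alarm} always has an accusation to make in Step 3.4. Otherwise, everything it has used or examined would fit the decided value. That value would then equal $x_j$, by Lemma~\ref{l:fit} or, for the source, by Lemma~\ref{l:safe}. So $j$ would have raised no alarm.

\begin{lemma}\label{l:live}
Consider an instance, and suppose all fault-free nodes end all earlier instances. If the source is fault-free, or if a \post{decide} post of this instance is accepted, then all fault-free nodes end this instance.
\end{lemma}
\begin{proof}
\emph{Links between fault-free nodes become open.} Suppose fault-free $j$ accused fault-free $i$ for round $r$ of an earlier instance. Then $i$ sent a symbol in that round that does not fit the decided value. By Lemma~\ref{l:safe}, $i\neq1$. By Lemma~\ref{l:fit}, $i$ used a symbol in an earlier round that does not fit that value. So $i$'s \post{end} excuses the accusation.

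\emph{All fault-free nodes finish Phase 1.} Suppose they all enter round $r$, and a nonempty set $S$ of them never finishes it. Then $1\notin S$. If $1\in F$, the accepted \post{decide} shows that $n-f$ nodes have posted their last \post{done}, so $|S|\le f$. Thus $(F,S')$ is relevant for every nonempty $S'\subseteq S$.

Take $j\in S$. Since $j$ is stuck, there is a set $X$ with $j\in X$ and $1\notin X$ whose incoming capacity in $E_r$ is less than $d$. No fault-free node in $X$ can pass Step 1.2, so $S'=X-F$ is contained in $S$. The nodes of $S'$ stay in round $r$ forever, and hence use every incoming link from a fault-free node. The incoming capacity of $X$ in $E_r$ is therefore at least $z(V-F-S',S')\ge\gamma^*\ge d$, a contradiction.

\emph{Case 1: an \post{alarm} is accepted.} All fault-free nodes make long broadcasts. If the source is fault-free, $\post{decide}(*)$ becomes admissible, so the source posts some \post{decide}. Hence a \post{decide} is accepted whether or not the source is faulty. If it is $\post{decide}(*)$, every fault-free node learns a value. If it is $\post{decide}(P)$, the same holds, because the at least $n-2f\ge f+1$ nodes of $P-F$ broadcast the same value.

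\emph{Case 2: no \post{alarm} is ever accepted.} Then all fault-free nodes post \post{clean}, and a node can learn only its own candidate. Let $I$ consist of the fault-free nodes that end the instance, together with the source if it is fault-free. Let $S=V-F-I$. By Lemma~\ref{l:safe}, all nodes of $I$ have the same candidate. If $1\in F$, the accepted post is some $\post{decide}(P)$, and $P-F\subseteq I$, so $|S|\le f$. In either case $I$ is nonempty, and $(F,S')$ is relevant for every nonempty $S'\subseteq S$.

Take the unit links from fault-free nodes into nodes of $S$, and contract $I$ to a root. Every nonempty $S'\subseteq S$ is entered by at least $d$ of these unit links. By Edmonds' theorem \cite{Edmonds}, this cut condition gives $d$ edge-disjoint spanning trees. The nodes of $S$ examine all these links, never end the instance, and raise no alarm. The senders are clean. So the symbols on each link fit the candidates at both of its ends. By (EC) and Lemma~\ref{l:chain}, all fault-free nodes have the same candidate.

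It follows that every link between fault-free nodes is eventually confirmed. The indicator function of $F$ then shows that $V-F$ is certified. A fault-free source therefore posts \post{decide}, and every fault-free node learns its candidate and ends the instance.
\end{proof}

\begin{theorem}\label{t:correct}
If $d\le\gamma^*$, the coefficients satisfy Lemma~\ref{l:deliver}, and the check code satisfies \textup{(EC)}, then ANAB satisfies validity, agreement and totality.
\end{theorem}
\begin{proof}
Agreement follows from Lemma~\ref{l:safe}. If the source is fault-free, Lemma~\ref{l:live} applies to each instance in turn, and Lemma~\ref{l:safe} gives validity. If some fault-free node outputs, a \post{decide} is accepted in every instance. Lemma~\ref{l:live} again applies to each instance in turn, which gives totality.
\end{proof}

\section{Throughput of ANAB and Capacity}

\subsection{A Lower Bound on Throughput}

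Long broadcasts are expensive, so we must bound their number under every schedule. The next lemma uses only the admissibility rules.

\begin{lemma}\label{l:alarms}
An \post{alarm} is accepted in at most $n^2$ instances.
\end{lemma}
\begin{proof}
Consider an instance with an accepted \post{alarm} by $j$. If $j$'s \post{end} for it is never accepted, charge the instance to $j$. No later \post{alarm} by $j$ is accepted, so each node is charged at most once.

Otherwise the instance has an accepted accusation. Among all its accusations that are ever accepted, choose one with the earliest round, and charge the instance to the accused link. This accusation is never excused, because an excuse requires a still earlier round. The link is thus never open in a later instance, and no later accusation of it is admissible. So each link is charged at most once. Finally, $n+|E|\le n^2$.
\end{proof}

In each instance a unit link carries $(T+1)\Lambda$ symbols, each costing $b+O(\log L)$ bits. A node makes $O(nT\Lambda)$ posts per instance, each of $O(n+\log L)$ bits. By Lemma~\ref{l:alarms}, there are at most $n^3$ long broadcasts in all, each of $Tkb\le dT\Lambda b$ bits. Since $z_e\ge1$,
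\[
t(G,L,\mathrm{ANAB})\ \le\ Q(T+1)\Lambda b\left(1+n^{O(1)}\Big(\frac{\log L}{b}+\frac dQ\Big)\right).
\]
Given $\epsilon\in(0,1)$ and $L$, choose $T=\lceil4/\epsilon\rceil$, $Q=\lceil\sqrt L\rceil$ and $b=\lceil L/(QTk)\rceil$, and pad the input. Since $k=d\Lambda(T-1)/T$ and $L\ge QTk(b-1)$,
\begin{equation}\label{e:rate}
\frac{L}{t(G,L,\mathrm{ANAB})}\ \ge\ d\,\frac{T-1}{T+1}\left(1-n^{O(1)}\Big(\frac{\log L}{b}+\frac dQ\Big)\right)\ \ge\ (1-\epsilon)d
\end{equation}
once $L$ exceeds a polynomial in $n$, $Z$ and $1/\epsilon$. Note that $b$ grows like $\sqrt L/(Tk)$.

\subsection{An Upper Bound on Capacity}

\begin{theorem}\label{t:upper}
$C(G)\le\min(\gamma^*,U^*)$, and $C_\delta(G)\le\gamma^*$ for $\delta\le1/4$.
\end{theorem}

Appendix~\ref{a:upper} gives the proof. The number $2f$ arises because the nodes must decide while $f$ of them are silent. Those $f$ may be merely slow, while $f$ others are lying.

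\subsection{The Capacity}

\begin{theorem}\label{t:cap}
For every $f\ge1$ and every network with $n\ge3f+1$ nodes and connectivity at least $2f+1$, the capacity of deterministic error-free asynchronous Byzantine broadcast is
\[
C(G)=\min(\gamma^*,U^*).
\]
\end{theorem}
\begin{proof}
Take $d=\min(\gamma^*,U^*)$. Both kinds of test graph in (EC) are $d$-edge-connected. So for large $L$ the code of Theorem~\ref{t:code}(a) satisfies (EC). Theorem~\ref{t:correct} and \eqref{e:rate} give $C(G)\ge d$, and Theorem~\ref{t:upper} gives the converse.
\end{proof}

\begin{theorem}\label{t:poly}
In the same networks, let $\epsilon\in(0,1)$ and let $L$ exceed a suitable polynomial in $n,Z,1/\epsilon$. There is a deterministic error-free algorithm with throughput at least
\[
(1-\epsilon)\min(\gamma^*,U^*/2)\ \ge\ (1-\epsilon)\,C(G)/2.
\]
Given the rate and the coding coefficients, each of its steps takes time polynomial in $L$. Random coefficients are correct for all executions with probability at least $1-2^{-n}$.
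\end{theorem}
\begin{proof}
Double the time unit, so that $d=\min(\gamma^*,U^*/2)$ is an integer. A $2d$-edge-connected multigraph has $d$ edge-disjoint spanning trees \cite{NW}. So the code of Theorem~\ref{t:code}(b) satisfies (EC). That theorem and Lemma~\ref{l:deliver} need only polynomial $b$. Apply Theorem~\ref{t:correct} and \eqref{e:rate}. The computation consists of linear algebra over $\FF$, maximum flows, and the linear programs of Section~\ref{s:cert}.
\end{proof}

\begin{theorem}\label{t:rand}
In the same networks, $C_\delta(G)=\gamma^*$ for every $\delta\in(0,1/4]$.
\end{theorem}
\begin{proof}
Take $d=\gamma^*$ and the code of Theorem~\ref{t:code}(b). Read a value as a polynomial over $\FF$ of degree less than $Tk$, and change Step 2.2 as follows. Before posting $\post{ok}(i)$, node $j$ waits until $i$'s \post{clean} is accepted. It then draws a uniform $\xi\in\FF$ and includes $(\xi,x_j(\xi))$ in the post. Node $i$ posts an acknowledgement if $x_i(\xi)=x_j(\xi)$. Like \post{ok}, this post may appear anywhere in its author's sequence. The link is confirmed only when the acknowledgement is also accepted.

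Both candidates are fixed before $\xi$ is drawn. Hence, except with probability $Q|E|Tk/2^b$, every confirmed link between fault-free nodes joins equal candidates. This probability is below $\delta$ for large $L$. Outside this event, the conclusion of Lemma~\ref{l:same} follows from Lemma~\ref{l:cut} and $U^*\ge1$. That lemma was the only use of the first half of (EC). Equal candidates are always acknowledged, so the proof of Theorem~\ref{t:correct} applies.

Lemma~\ref{l:alarms} and \eqref{e:rate} hold for all outcomes of the coins. Theorem~\ref{t:upper} gives the converse.
\end{proof}

\section{Conclusion}

In networks with $n\ge3f+1$ and connectivity at least $2f+1$, the capacity of asynchronous Byzantine broadcast is $\min(\gamma^*,U^*)$ without error and $\gamma^*$ with a small probability of error. Our nonlinear check code needs inputs of length exponential in the network parameters. It remains open whether the error-free capacity can be approached with inputs of polynomial length. A version of Theorem~\ref{t:code}(a) with polynomial $b$ would suffice.

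\begin{thebibliography}{99}
\bibitem{ADH} I. Abraham, D. Dolev, and J. Y. Halpern. An almost-surely terminating polynomial protocol for asynchronous Byzantine agreement with optimal resilience. PODC 2008.
\bibitem{Alh} N. Alhaddad, S. Das, S. Duan, L. Ren, M. Varia, Z. Xiang, and H. Zhang. Balanced Byzantine reliable broadcast with near-optimal communication and improved computation. PODC 2022.
\bibitem{AES} N. Alon, K. Efremenko, and B. Sudakov. Testing equality in communication graphs. arXiv:1605.01658.
\bibitem{BH} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt. Efficient multi-party computation with dispute control. TCC 2006.
\bibitem{BCG} M. Ben-Or, R. Canetti, and O. Goldreich. Asynchronous secure computation. STOC 1993.
\bibitem{Bonomi} S. Bonomi, J. Decouchant, G. Farina, V. Rahli, and S. Tixeuil. Practical Byzantine reliable broadcast on partially connected networks. arXiv:2104.03673.
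\bibitem{Bracha} G. Bracha. Asynchronous Byzantine agreement protocols. \emph{Inform. and Comput.} 75, 1987.
\bibitem{CT} C. Cachin and S. Tessaro. Asynchronous verifiable information dispersal. SRDS 2005.
\bibitem{Dolev} D. Dolev. The Byzantine generals strike again. \emph{J. Algorithms} 3, 1982.
\bibitem{Edmonds} J. Edmonds. Edge-disjoint branchings. In \emph{Combinatorial Algorithms}, 1973.
\bibitem{FKW} X. Fan, O. Kosut, and A. B. Wagner. Variable packet-error coding. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{FLP} M. J. Fischer, N. A. Lynch, and M. S. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM} 32, 1985.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{KTT} O. Kosut, L. Tong, and D. Tse. Polytope codes against adversaries in networks. arXiv:1112.3307.
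\bibitem{LV4} G. Liang and N. Vaidya. Capacity of Byzantine agreement with finite link capacity. INFOCOM 2011.
\bibitem{LV} G. Liang and N. Vaidya. Network-aware Byzantine broadcast in point-to-point networks using local linear coding. arXiv:1106.1845.
\bibitem{Locher} T. Locher. Byzantine reliable broadcast with low communication and time complexity. arXiv:2404.08070.
\bibitem{Mini} T. Locher and V. Shoup. MiniCast: Minimizing the communication complexity of reliable broadcast. EUROCRYPT 2025.
\bibitem{LSS} L. Lov\'asz, M. Saks, and A. Schrijver. Orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.} 114/115, 1989. Correction in vol. 313, 2000.
\bibitem{NW} C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{VC} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. arXiv:1603.03964.
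\bibitem{WM} F. M. J. Willems and E. C. van der Meulen. The discrete memoryless multiple-access channel with cribbing encoders. \emph{IEEE Trans. Inform. Theory} 31, 1985.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:deliver}}\label{a:deliver}

We apply random linear network coding \cite{Ho} to a time-expanded graph. Fix $j$ and the sets $E_1,\dots,E_\Lambda$ of one stage. Create vertices $(v,c)$ for $v\in V$ and $0\le c\le\Lambda$. Join $(v,c-1)$ to $(v,c)$ by an edge of infinite capacity. For each unit link from $u$ to $v$ in $E_c$, add a unit edge from $(u,c-1)$ to $(v,c)$.

Consider a finite cut between $(1,0)$ and $(j,\Lambda)$. Let $X_c$ be the set of nodes $v$ with $(v,c)$ on the sink side. Then $X_0\supseteq\dots\supseteq X_\Lambda$, and each of these sets contains $j$ but not 1. At least $\Lambda-n$ indices $c$ have $X_{c-1}=X_c$. By the flow assumption, each such index contributes at least $d$ to the cut. So there are $k=d(\Lambda-n)$ paths from $(1,0)$ to $(j,\Lambda)$ that share no unit edge.

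No link in $E_c$ enters node 1, so only the first unit edge of each path leaves the source. Give these first edges the $k$ standard basis vectors. Set $\kappa=1$ for consecutive unit edges of a path, and set all other coefficients to zero. The last unit edges of the paths then carry the standard basis. Their determinant is therefore a nonzero polynomial in the coefficients, of degree at most $k\Lambda$.

By the Schwartz--Zippel lemma, it vanishes with probability at most $k\Lambda/2^b$. There are at most $n2^{|E|\Lambda}$ choices of $j$ and the sets $E_c$, and the same coefficients serve all stages. Since $d\le Z$, a union bound completes the proof. \qed

\section{Proof of Theorem~\ref{t:code}}\label{a:code}

\subsection{Real coefficients for one graph}

Let $H$ be a $d$-edge-connected test graph with at least two vertices.

\begin{lemma}\label{l:real}
There are vectors $a_e\in\RR^d$ with the following property. Let $X$ be any real $d\times N$ matrix, and let $O_v$ be a real orthogonal $N\times N$ matrix for each vertex $v$. If $a_e^{\mathsf T}XO_u=a_e^{\mathsf T}XO_v$ on every edge $e=uv$, then the matrices $XO_v$ are all equal.
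\end{lemma}
\begin{proof}
We use the following theorem of Lov\'asz, Saks and Schrijver \cite{LSS}. If a graph on $\nu>d$ vertices is $d$-connected, its vertices can be assigned vectors in $\RR^{\nu-d}$ so that distinct nonadjacent vertices get orthogonal vectors and any $\nu-d$ of the vectors are independent.

Let $H$ have $\nu\ge d$ edges. Deleting fewer than $d$ edges leaves $H$ connected, and hence leaves its line graph connected. So there are vectors $p_e\in\RR^{\nu-d}$, any $\nu-d$ of them independent, with $p_e\perp p_{e'}$ whenever $e$ and $e'$ share no endpoint. If $\nu=d$, this holds trivially with $p_e=0$.

The space of relations $\{y\in\RR^\nu:\sum_ey_ep_e=0\}$ has dimension $d$. Let $a_e^{\mathsf T}$ be the rows of a matrix whose columns are a basis of this space. Then $\sum_ep_ea_e^{\mathsf T}=0$. A relation that vanishes on $d$ edges is zero, so any $d$ of the $a_e$ span $\RR^d$.

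Given $X$ and the $O_v$, let $y_e$ be the row vector $a_e^{\mathsf T}XO_v$, where $v$ is either endpoint of $e$. If $e$ and $e'$ have a common endpoint, then $\langle y_e,y_{e'}\rangle=\langle a_e^{\mathsf T}X,a_{e'}^{\mathsf T}X\rangle$. Otherwise $\langle p_e,p_{e'}\rangle=0$. In the Frobenius norm, therefore,
\[
\Big\|\sum_ep_ey_e\Big\|^2=\sum_{e,e'}\langle p_e,p_{e'}\rangle\langle y_e,y_{e'}\rangle=\Big\|\sum_ep_ea_e^{\mathsf T}X\Big\|^2=0.
\]
Each column of the matrix with rows $y_e$ is thus a relation. So there is one matrix $X'$ with $y_e=a_e^{\mathsf T}X'$ for all $e$. Every vertex $v$ meets at least $d$ edges, and $a_e^{\mathsf T}(XO_v-X')=0$ on each of them. Hence $XO_v=X'$.
\end{proof}

\subsection{Indeterminate coefficients for all graphs}

Give every unit link $e$ a vector $\alpha_e$ of $d$ new indeterminates. There are $m=dZ$ indeterminates in all, and they do not depend on $H$. Let $\RR(\alpha)$ be the field of rational functions in them.

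\begin{lemma}\label{l:generic}
Let $X$ be a $d\times N$ matrix over $\RR(\alpha)$, and let the $O_v$ be real orthogonal matrices. If $\alpha_e^{\mathsf T}XO_u=\alpha_e^{\mathsf T}XO_v$ on every edge $e=uv$ of $H$, then the matrices $XO_v$ are all equal.
\end{lemma}
\begin{proof}
Fix the $O_v$, and regard the hypothesis as a linear system in the entries of $X$. Let $W$ be the space of real row vectors $y$ for which $yO_v$ does not depend on $v$. The matrices with rows in the $\RR(\alpha)$-span of $W$ solve the system and satisfy the conclusion. They form a space of dimension $d\dim W$.

Substitute $a_e$ for $\alpha_e$ in the coefficients of the system. By Lemma~\ref{l:real}, the resulting real system has rank $dN-d\dim W$. A minor that is nonzero after substitution is a nonzero polynomial, so the original system has at least this rank. It therefore has no other solutions.
\end{proof}

\subsection{Proof of part (a)}

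For integers $D,N,\mu$, let $\mathcal X$ be the set of $d\times N$ matrices whose entries are polynomials of degree less than $D$ in each indeterminate, with coefficients in $\{0,\dots,2^\mu-1\}$. Then $\log_2|\mathcal X|=dND^m\mu$. For $X\in\mathcal X$, let $\widehat X$ be its $dD^m\times N$ matrix of coefficients, with one row for each row of $X$ and each monomial. Define
\[
h_e(X)=\big(\alpha_e^{\mathsf T}X,\ \widehat X\widehat X^{\mathsf T}\big).
\]
This pair can be written with
\[
N(D+1)^m(\mu+\lceil\log_2d\rceil)+(dD^m)^2(2\mu+\lceil\log_2N\rceil)
\]
bits. As $\mu\to\infty$, the ratio of this length to $ND^m\mu$ tends to $(1+1/D)^m+2d^2D^m/N$. Choose $D$, and then $N$, so that this limit is less than $\Lambda/(\Lambda-n)$.

Put $\mu=\lceil(\Lambda-n)b/(ND^m)\rceil$. Then $|\mathcal X|\ge2^{kb}$, so blocks can be identified with distinct members of $\mathcal X$. For large $b$, the pair $h_e(X)$ takes at most $\Lambda b$ bits, so it can be encoded injectively in $\FF^\Lambda$. This defines the check code.

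Now let $H$ be any $d$-edge-connected test graph with at least two vertices, and suppose $h_e(X_u)=h_e(X_v)$ on every edge. Since $H$ is connected, the Gram matrices $\widehat X_v\widehat X_v^{\mathsf T}$ are all equal. Two lists of vectors in $\RR^N$ with the same Gram matrix differ by an orthogonal map. Taking $X$ to be one of the $X_v$, we get real orthogonal matrices $O_v$ with $\widehat X_v=\widehat XO_v$, that is, $X_v=XO_v$. The first components of the $h_e$ now give the hypothesis of Lemma~\ref{l:generic}. Hence the $X_v$ are all equal. \qed

\subsection{Proof of part (b)}

Fix a test graph with $d$ edge-disjoint spanning trees. By linearity, we may set the block at one vertex to zero. Soundness then says that a linear system in at most $nk$ unknowns has full column rank.

Some choice of the maps achieves this. Split the $k\le d\Lambda$ coordinates into $d$ groups of size at most $\Lambda$, and let the edges of the $i$-th tree compare the $i$-th group. So some maximal minor is a nonzero polynomial in the entries of the maps, of degree at most $nk$. It vanishes with probability at most $nk/2^b$. There are at most $n(n^2+1)^Z$ test graphs, and a union bound completes the proof. \qed

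\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}

We adapt the indistinguishability arguments of \cite{LV}. In an asynchronous execution the order of events can also carry information, so we bound that first.

Let $t=t(G,L,\mathcal A)$ be finite. The fault-free nodes send at most $M=\lfloor Zt/\log_2L\rfloor$ messages. In the executions below, each link delivers its messages in order. For a set of fault-free nodes that receive only from fault-free nodes, the \emph{skeleton} lists their send and receive events in order. It records the link and the length of each message, but not its contents. The number of possible skeletons is at most
\[
(2|E|+1)^{2M}\binom{\lfloor Zt\rfloor+M}{M}=2^{o(t)}\qquad(L\to\infty).
\]

\subsection{$C(G)\le U^*$}

Let $A,B$ attain $U^*$. Split the remaining nodes into sets $F_1,F_2$ of size at most $f$, with $1\notin F_1$. For each input $x$, fix an execution $\mathcal E(x)$ in which $F_1$ is faulty and silent and all other nodes are fault-free. It is finite, and all nodes outside $F_1$ output $x$.

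Suppose inputs $x\ne x'$ give the same skeleton on $V-F_1$ and the same contents on all links between $A$ and $B$. Construct a third execution with that order of events, as follows.
\begin{itemize}
\item The nodes of $F_1$ are fault-free, but all messages to and from them are delayed until these events are over.
\item The nodes of $F_2$ are faulty. They send to $A$ as in $\mathcal E(x)$ and to $B$ as in $\mathcal E(x')$.
\item The source has input $x$ if it lies in $A$, and input $x'$ if it lies in $B$.
\end{itemize}
By induction on the events, the nodes of $A$ see what they see in $\mathcal E(x)$, and those of $B$ see what they see in $\mathcal E(x')$. They output different values, which violates agreement.

So the skeleton and at most $tU^*$ further bits determine $x$. Hence $L\le tU^*+o(t)$.

\subsection{$C(G)\le C_\delta(G)\le\gamma^*$}

Let $(F,S)$ be a relevant pair attaining $\gamma^*$. For each input $x$ we describe an execution with faulty set $F$ in which $S$ receives nothing from $F$.

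If $1\notin F$, let $F$ be silent. By validity, the nodes of $S$ output $x$ with probability at least $1-\delta$.

If $1\in F$, then $|S|\le f$. First let the nodes of $F$ follow the algorithm with input $x$, except that they omit their messages to $S$. Delay all other messages to and from $S$ until no further message is pending. Outside $S$ this looks like an execution in which only $S$ is faulty, so the nodes of $V-F-S$ output $x$ with probability at least $1-\delta$. This set is nonempty because $n>2f$. Now let $F$ fall silent, and deliver all messages. By totality and agreement, the nodes of $S$ output $x$ with probability at least $1-2\delta$.

In both cases the probability is at least $1/2$. Fix the coins so that $S$ outputs $x$ for at least half of the inputs. That output is determined by the skeleton on $S$ and the contents of the links from $V-F-S$ to $S$. Hence $L-1\le t\gamma^*+o(t)$. \qed

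\section{The Parameter $\gamma^*$}\label{a:gamma}

In \cite{LV}, a set of at most $f$ nodes \emph{explains} a set $W$ of links if it contains an endpoint of each link in $W$. For a set $W$ that can be explained, $\Psi_W$ is obtained by deleting $W$ and the nodes common to all its explanations. Their parameter is the least incoming capacity of a nonempty set $X\not\ni1$ in a graph $\Psi_W$ that contains node 1. We check that it equals $\gamma^*$.

Let $(F,S)$ be relevant. If $1\notin F$, let $W$ consist of all links meeting $F$. Otherwise let $W$ consist of the links between $F$ and $S$, which both $F$ and $S$ explain. In either case $\Psi_W$ contains node 1 and $S$, and the incoming capacity of $S$ is $z(V-F-S,S)$. So their parameter is at most $\gamma^*$.

Conversely, let $W$ and $X$ be given, and choose an explanation $F_1\not\ni1$. If $X\not\subseteq F_1$, put $F=F_1$. Otherwise $|X|\le f$, and we let $F$ be an explanation that omits some node of $X$. In both cases $(F,X-F)$ is relevant, and all links from $V-F-X$ to $X-F$ remain in $\Psi_W$. So the incoming capacity of $X$ is at least $\gamma^*$.

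\end{document}
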